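# Logarithmic Row Sums lead to a Zipf Law in Kernel Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold-approximated Kernel Alignment (MKA) compares representations through $k$-nearest-neighbor kernels whose rows sum to $1+\log_2k$. In experiments, its value barely depends on $k$ or on the dimension. We ask how many of the $k$ neighbors the score actually uses, and answer for Gaussian data with arbitrary covariance. When an effective dimension is much larger than $\log\log k$, the kernel freezes: it approaches a Zipf-law kernel that does not involve $k$, and the $r$-th neighbors carry the fraction $2/(3r(r+1))$ of its squared norm. Independent representations then score $1/3$ in the limit. We locate two thresholds at which freezing ends. Among row sums $1+k^\gamma$, the threshold is $\gamma=1/2$. For isotropic data and the logarithmic row sum, it is the dimension $\log\log k/(\log2-\frac12)$. Finally, we derive the exact limiting response to additive noise. For isotropic data in high dimension, the score falls from $1$ to $1/3$ at noise variance of order $1/\log n$, where $n$ is the sample size.

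## 1 Introduction

Islam, Liu and Sarkar (2026) introduced MKA as a local alternative to Centered Kernel Alignment (CKA; Kornblith et al., 2019). It uses the directed affinities of UMAP (McInnes et al., 2018), in which each sample has a bandwidth chosen to make its $k$ neighbor weights sum to $\log_2k$. They prove that one step from $k$ to $k+1$ moves the score by $O(\log k/k)$. On Gaussian point clouds they observe much more: the score is nearly constant over wide ranges of $k$ and of the dimension.

A score can be insensitive to $k$ because additional neighbors confirm the first few, or because it hardly registers them. This raises a question: **how many of its $k$ neighbors does MKA actually use?** The support of a row suggests $k$, and its sum suggests $\log_2k$.

We prove that, for high-dimensional Gaussian data, the answer is a bounded number. The logarithmic row sum forces the weights to decay like $1/r$ in the rank $r$. The sum of these weights diverges, but the score depends on their squares and pairwise products, which are summable. The limiting profile is the same for every covariance of high effective dimension. It yields the limits of the score in two of the original experiments, lost correspondence and perturbation.

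Section 2 reviews earlier work, and Section 3 recalls MKA. Section 4 states the freezing theorem and interprets it. Section 5 derives the chance level, the critical dimension and the response to noise. Section 6 discusses the scope of the results. Proofs are in the appendix.

## 2 Related Works

Huh et al. (2024) popularized nearest-neighbor overlap for comparing representations. Gröger et al. (2026) showed that its chance level is $k/(n-1)$ and proposed permutation calibration for general scores. Koepke et al. (2026) observed that overlap at fixed $k$ decays on larger samples, and Shi et al. (2026) related this decay to crossings of the neighborhood boundary. Sao (2026) derived overlap limits under random projection for a fixed number of Gaussian candidates. These overlap results concern unweighted neighborhoods, whose norm is known in advance. For MKA, finding the norm is the main difficulty. Islam et al. (2026) note that a unit diagonal creates a baseline, but do not determine its value.

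Our mechanism comes from the random energy model (Derrida, 1981). Sums of random exponentials have one threshold for the law of large numbers and another for the central limit theorem (Bovier et al., 2002; Ben Arous et al., 2005). The exponents $1$ and $1/2$ below correspond to these thresholds. The closest work is that of Biroli and Mézard (2024), who found both for a kernel density estimator at one query point, with a prescribed bandwidth and $(\log n)/d$ fixed. We also use exponential tilting for small-ball probabilities, as in Davis and Resnick (1991), and our noise limit involves the extreme-value law of Hüsler and Reiss (1989).

Our contribution is to determine where the random, self-tuned UMAP bandwidth lies relative to those thresholds. We do so uniformly in $k$, for arbitrary covariance and without a fixed ratio between $\log n$ and $d$, and we pass from one row to the whole alignment score.

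## 3 Manifold-approximated Kernel Alignment (MKA)

For samples $x_1,\dots,x_n\in\mathbb R^d$ and $3\le k<n$, the kernel $K=K^{(k)}$ has $K_{ii}=1$ and
$$
K_{ij}=\exp\Big(-\frac{\|x_i-x_j\|-\rho_i}{\sigma_i}\Big)
$$
when $x_j$ is one of the $k$ nearest neighbors of $x_i$. Its other entries vanish. Here $\rho_i$ is the nearest-neighbor distance, and $\sigma_i$ solves $\sum_{j\ne i}K_{ij}=m$. We write $w_{ir}$ for the weight of the $r$-th neighbor of $x_i$.

The default is the *logarithmic rule* $m=\log_2k$, for which we put $\gamma=0$. We also treat the *power rules* $m=k^\gamma$ with fixed $0<\gamma<1$. Islam et al. (2026) test $\gamma=1/3$ and $\gamma=1/2$.

Let $L$ be the kernel of a second representation $y_1,\dots,y_n$, and let $D=1+m$. Their closed form for the score is
$$
\operatorname{MKA}(K,L)=\frac{\langle K,L\rangle-D^2}{\sqrt{(\|K\|_F^2-D^2)(\|L\|_F^2-D^2)}}.\tag{1}
$$

## 4 Freezing of the Kernel

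Let $\Sigma$ be a covariance matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. Put
$$
p_a=\frac{\theta\lambda_a}{1+\theta\lambda_a},\qquad \psi(p)=\tfrac12\big[-\log(1-p)-p+p^2\big],
$$
where $\theta>0$ is the unique solution of $\sum_a\psi(p_a)=\log n$. The *effective dimension* at the nearest-neighbor scale is
$$
d_*=\sum_ap_a^2 .
$$
For isotropic and power-law spectra, $d_*$ has order $\min(d,\log n)$; see Appendix B.

We let $n\to\infty$, with $d$ and $\Sigma$ free to depend on $n$. Our assumptions are:

- **H1 (Gaussian data).** The $x_i$ are independent with law $\mu=\mathcal N(0,\Sigma)$.
- **H2 (many neighbors).** The parameter $k$ ranges over a nonempty set $\mathcal K\subseteq\{3,\dots,n-1\}$ with $\min\mathcal K\to\infty$.
- **H3 (high effective dimension).** $\log\bar m=o(d_*)$, where $\bar m=\max_{k\in\mathcal K}m(k)$.

Limits of random variables are in probability and uniform over $\mathcal K$.

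Writing $B(x,s)$ for the ball of radius $s$ about $x$, define the *Zipf kernel* with exponent $b$ by
$$
U_{ij}=(n-1)\,\mu\big(B(x_i,\|x_i-x_j\|)\big),\qquad
Z_{ij}=\Big(\frac{\min_{l\ne i}U_{il}}{U_{ij}}\Big)^b\quad(j\neq i),\qquad Z_{ii}=1.
$$
It involves neither $k$ nor a bandwidth. For $b>1/2$, set
$$
\omega_r(b)=\prod_{j=1}^{r-1}\frac{j}{j+2b},\qquad \Omega_b=\frac{4b-1}{2b-1}.
$$

**Theorem 4.1 (Kernel freezing).** *Assume H1–H3, and let $b=1-\gamma$.*

*(a) If $\gamma<1/2$, then for every fixed $r$,*
$$
\mathbb E\max_{k\in\mathcal K}\frac{\|K^{(k)}-Z\|_F^2}{n}\to0,\qquad
\frac{\|K\|_F^2}{n}\to\Omega_b,\qquad
\frac1n\sum_iw_{ir}^2\to\omega_r(b).\tag{2}
$$
*For the logarithmic rule, $\Omega_1=3$ and $\omega_r(1)=2/(r(r+1))$.*

*(b) If $\gamma\ge1/2$, then $\|K\|_F^2/n\to\infty$. In particular, any fixed number of neighbors carries a vanishing fraction of the squared norm.*

**Corollary 4.2 (Neighbors used by MKA).** *Let two representations each satisfy H1–H3, with arbitrary dependence between them. If $\gamma<1/2$ and $Z^X,Z^Y$ are their Zipf kernels with $b=1-\gamma$, then*
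$$
\max_{k\in\mathcal K}\Big|\operatorname{MKA}(K^{(k)},L^{(k)})-\frac{\langle Z^X,Z^Y\rangle}{n\Omega_b}\Big|\to0.
$$
*For the logarithmic rule and fixed $s$, the pairs whose neighbor rank exceeds $s$ in both representations contribute at most $\frac{2}{3(s+1)}+o_P(1)$ to the score.*

For isotropic or power-law data with $d\gg\log\log n$, the default score is therefore asymptotically the same for all $k$ between any diverging $k_0$ and $n-1$.

### 4.1 Interpretation

In every row, the ordered $U_{ij}$ converge in law to the points $\Gamma_1<\Gamma_2<\cdots$ of a unit-rate Poisson process. In high dimension, distance is locally an affine function of $\log U_{ij}$. The weights are thus close to $(\Gamma_1/\Gamma_r)^b$, and the bandwidth only selects $b$. A row sum that grows like $k^\gamma$ selects $b=1-\gamma$, and a logarithmic row sum selects the harmonic series. The squares are summable exactly when $b>1/2$.

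Under the logarithmic rule, the diagonal carries one third of the squared norm and the first neighbor carries another third. The diagonal and six neighbors together carry over $90\%$. In the Markov kernel $K/D$, those same seven transitions have total probability at most $7/D\to0$. The score is therefore governed by transitions that the Markov chain rarely takes.

## 5 Gaussian Spots

We now find the limits of the score in the Gaussian experiments of Islam et al. (2026). In this section $\mathcal K=\{k\}$ and $k\to\infty$.

### 5.1 Lost Correspondence

**Corollary 5.1 (Chance level).** *For two independent representations satisfying H1–H3,*
$$
\operatorname{MKA}(K,L)\to
\begin{cases}\dfrac{1-2\gamma}{3-4\gamma},&\gamma<1/2,\\[2mm]0,&\gamma\ge1/2.\end{cases}
$$
*Under arbitrary dependence, the score is at least this value minus $o_P(1)$.*

The rules $\log_2k$, $k^{1/3}$ and $\sqrt k$ thus have chance levels $1/3$, $1/5$ and $0$. The square-root rule lies exactly at the threshold.

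### 5.2 Critical Dimension

The next result shows that H3 is sharp for the logarithmic rule, and describes what happens when it fails.

**Theorem 5.2 (Critical dimension).** *Use the logarithmic rule on two independent samples from $\mathcal N(0,\Sigma)$.*

*(a) Suppose $d_*\to\infty$. Then $\operatorname{MKA}\to1/3$ if and only if $d_*/\log\log k\to\infty$.*

*(b) Suppose $\Sigma=I_d$ and $(\log\log k)/d\to c\in[0,\infty]$. If $c<\log2-\frac12$, then (2) holds with the solution $b\in(\frac12,1]$ of $b-1-\log b=c$, and*
$$
\operatorname{MKA}\to\frac{2b-1}{4b-1}.
$$
*If $c\ge\log2-\frac12$, then $\|K\|_F^2/n\to\infty$ and $\operatorname{MKA}\to0$.*

### 5.3 Perturbation

Let $y_i=x_i+\varepsilon\zeta_i$, where the $\zeta_i\sim\mathcal N(0,I_d)$ are independent of each other and of the $x_i$. The level $\varepsilon>0$ may depend on $n$. Define
$$
\tau_n^2=\varepsilon^2\theta\sum_ap_a(3-p_a)+\tfrac32\varepsilon^4\theta^2d .
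$$
For $0\le\tau<\infty$, let $\Xi$ and $\Xi'$ be independent, with logarithms distributed as $\mathcal N(\tau^2/2,\tau^2)$. Set
$$
\Lambda(u,v)=\mathbb E\max(u,v/\Xi'),\qquad
C_b(\tau)=b^2\int_0^1\!\!\int_0^1\mathbb E\frac{(st)^{b-1}}{\Lambda(s,t\Xi)}\,ds\,dt,
$$
and put $C_b(\infty)=0$. The function $\Lambda$ is the Hüsler–Reiss tail dependence function.

**Theorem 5.3 (Response to noise).** *Let the $x_i$ satisfy H1–H3, with $\gamma<1/2$ and $b=1-\gamma$. If $\tau_n\to\tau\in[0,\infty]$, then*
$$
\operatorname{MKA}(K,L)\to\frac{1+C_b(\tau)}{\Omega_b}.
$$
*The limit is $1$ at $\tau=0$, equals the chance level at $\tau=\infty$, and lies strictly between them otherwise.*

For $\Sigma=I_d$ and $d\gg\log n$, we have $p_a\sim\theta$ and $d\theta^2\sim\frac43\log n$, so
$$
\tau_n^2\sim(4\varepsilon^2+2\varepsilon^4)\log n.
$$
The original experiment uses $\varepsilon=0.5$ and reports a slight decline as samples are added. In this regime the score tends to $1/3$, the same limit as under lost correspondence.

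## 6 Discussion and Conclusions

On high-dimensional Gaussian data, MKA is insensitive to $k$ because a bounded number of neighbors determines it to any given accuracy. Its asymptotic range is $[1/3,1]$, which suggests $(3\operatorname{MKA}-1)/2$ as a chance-corrected score in this regime. Raising $k$ does not bring more neighbors into the comparison. Among the power rules covered by H3, doing so takes a row sum of at least $\sqrt k$.

The results are asymptotic, and we prove no rates and report no simulations. Since $k$ enters through logarithms, finite-sample values may differ noticeably from the limits, so permutation calibration remains appropriate for testing. Non-Gaussian data, and power rules that violate H3, are not treated.

# Appendix

Appendix A proves the results of the main text, after five lemmas. Appendix B establishes the properties of $d_*$ that those proofs use. Constants $C$ do not depend on $n$, and "whp" means with probability tending to one.

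## A Proofs

**Notation for one row.** Fix $x=x_1$ and let $F(s)=\mu(B(x,s))$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $F$ is log-concave. It is also smooth with $F'>0$ on $(0,\infty)$. For $t<\log(n-1)$, define $\varrho$ and $q$ by
$$
(n-1)F(\varrho(t))=e^t,\qquad q(t)=\frac{\varrho(t)-\varrho(0)}{\varrho'(0)},
$$
and put $q=\infty$ for other $t$. Then $q$ is increasing and convex, with $q(0)=0$ and $q'(0)=1$. In particular, $q(t)\ge t$.

Given $x$, the $U_{1j}$ are independent and uniform on $[0,n-1]$. Let $u_1<u_2<\cdots$ be their ordered values, and let $t_r=\log u_r$. With $b_k=\varrho'(0)/\sigma_1$, the weights are
$$
w_r=\exp\big(-b_k[q(t_r)-q(t_1)]\big),\qquad r\le k.\tag{3}
$$
Convexity gives $q(t_r)-q(t_1)\ge t_r-\max(t_1,0)$. Hence
$$
b_k\ge\beta>0\quad\Longrightarrow\quad w_r\le\big(\max(1,u_1)/u_r\big)^\beta.\tag{4}
$$
Let $R\le n$ be the least positive integer such that $r/2\le u_r\le2r$ for all $R\le r\le n-1$. Binomial Chernoff bounds give $\mathbb P(R>r)\le Ce^{-r/6}$. Also $u_1\le2R$.

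**Lemma A.1 (Local limit).** *Let $G,G'$ be independent standard Gaussian vectors. For $0\le p_a\le1$ and real $c_a$, put*
$$
T=\sum_ap_a\big[\tfrac12(G_a^2-1)-c_aG_a\big],\qquad N=\sum_ap_a^2,\qquad v=\operatorname{Var}T=\sum_ap_a^2(\tfrac12+c_a^2).
$$

*(a) If $N\ge4$, then $T$ has a continuous density $f_0\le N^{-1/2}$.*

*(b) Suppose $N\to\infty$ and $v=O(N)$. Let $W$ be a centered polynomial of degree at most two in $(G,G')$ that is affine in $G$. Assume that $\operatorname{Var}W\to1$, that $\operatorname{Cov}(T,W)=o(\sqrt v)$, and that the quadratic part of $W$ has operator norm $o(1)$. For fixed real $s$, the measure $\mathbb E[e^{isW};T\in dt]$ then has a density $f_s$ with*
$$
\sup_t\big|\sqrt v\,f_s(t)-e^{-s^2/2}\phi(t/\sqrt v)\big|\to0,
$$
*where $\phi$ is the standard normal density. The case $s=0$ needs no $W$.*

*Proof.* For real $z,z'$ we have $|\mathbb Ee^{i(zG_a^2/2+z'G_a)}|\le(1+z^2)^{-1/4}$. Conditioning on $G'$ and applying Bernoulli's inequality twice gives
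$$
|\mathbb Ee^{izT+isW}|\le\prod_a(1+z^2p_a^2)^{-1/4}\le(1+z^2)^{-N/4}\le(1+Nz^2/4)^{-1}.
$$
Fourier inversion proves (a).

For (b), the polynomial $zT/\sqrt v+sW$ has variance tending to $z^2+s^2$, and its quadratic part has operator norm $o(1)$. Diagonalizing that part shows that all its cumulants of order at least three tend to zero. Thus $\mathbb Ee^{izT/\sqrt v+isW}\to e^{-(z^2+s^2)/2}$. Since $v=O(N)$, the bound above allows dominated convergence in the inversion formula. ∎

**Tilting.** Work in the eigenbasis of $\Sigma$, and write $x_a=\sqrt{\lambda_a}\,\xi_a$ for the coordinates of $x$. For $\vartheta>0$, consider the probability measure
$$
\nu(du)\propto e^{-\vartheta\|u-x\|^2/2}\mu(du).
$$
With $p_a=\vartheta\lambda_a/(1+\vartheta\lambda_a)$, its coordinates are independent with laws $\mathcal N(p_ax_a,\lambda_a(1-p_a))$. Under $\nu$, the $a$-th coordinate of $\sqrt\vartheta(u-x)$ is therefore $\sqrt{p_a}(G_a-c_a)$, where $c_a=\sqrt{1-p_a}\,\xi_a$.

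Centering $\frac\vartheta2\|u-x\|^2$ under $\nu$ gives the variable $T$ of Lemma A.1. Gaussian integration gives
$$
\frac{d\mu}{d\nu}=e^{T-I},\qquad I=\sum_a\psi(p_a)+\frac12\sum_ap_a^2(\xi_a^2-1).\tag{5}
$$

**Lemma A.2 (Small balls).** *Suppose $d_*\to\infty$.*

*(a) Fix $0<\delta\le1$. There is $c_\delta>0$ such that, for large $n$ and with probability at least $1-4e^{-c_\delta d_*}$,*
$$
e^{-3\delta}\le q'(t)\le e^{3\delta}\quad\text{for all }|t|\le\delta d_*/40.
$$
*In particular, $q(t)\to t$ locally uniformly, in probability.*

*(b) If also $d_*=o(\log n)$, then $q'(2d_*)\ge3/2$ whp.*

*(c) Fix $M>0$, and let $B_x$ be the ball about $x$ of mass $M/(n-1)$. For independent $x,x'\sim\mu$, we have $n\,\mathbb E\mu(B_x\cap B_{x'})\to0$.*

*Proof.* For $\vartheta/\theta\in[e^{-1},e]$, the sum $N=\sum_ap_a^2$ lies in $[e^{-2}d_*,e^2d_*]$. Moreover,
$$
\frac{d}{d\log\vartheta}\sum_a\psi(p_a)=\frac12\sum_ap_a^2(3-2p_a)\in\big[\tfrac12N,\tfrac32N\big].\tag{6}
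$$
The set $\{T\le0\}$ is a ball about $x$. Its squared radius
$$
s_\vartheta^2=\sum_a\lambda_a\big[(1-p_a)+(1-p_a)^2\xi_a^2\big]
$$
decreases in $\vartheta$. By (5),
$$
F(s_\vartheta)=e^{-I}\int_{-\infty}^0e^tf_0(t)\,dt,\qquad F'(s_\vartheta)=\vartheta s_\vartheta e^{-I}f_0(0).
$$
Define $t[\vartheta]$ by $\varrho(t[\vartheta])=s_\vartheta$. Since $\varrho'=(F/F')\circ\varrho$, Lemma A.1 yields, uniformly over $x$ with $v\le Cd_*$,
$$
t[\vartheta]=\log n-I+O(\log d_*),\qquad \varrho'(t[\vartheta])=\frac{1+o(1)}{\vartheta s_\vartheta}.\tag{7}
$$

(a) Take $\vartheta_\pm=e^{\pm\delta}\theta$. By (6), $\sum_a\psi(p_a)$ is at least $\log n+\delta d_*/15$ at $\vartheta_+$ and at most $\log n-\delta d_*/15$ at $\vartheta_-$. By Bernstein's inequality, the random term of $I$ has absolute value at most $\delta d_*/30$ at both tilts, with the stated probability.

On this event $v=O(d_*)$. Then (7) gives $t[\vartheta_+]\le-\delta d_*/40$, $t[\vartheta_-]\ge\delta d_*/40$ and
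$$
q'(t[\vartheta_-])/q'(t[\vartheta_+])\le(1+o(1))e^{2\delta}.
$$
The claim follows because $q'$ is nondecreasing and $q'(0)=1$.

(b) For $\vartheta\in\{\theta,\theta/e\}$, Chebyshev's inequality gives
$$
(\vartheta s_\vartheta)^2=(1+o_P(1))\,\vartheta\sum_ap_a(2-p_a).
$$
The last sum increases in $\vartheta$, so $q'(t[\theta/e])/q'(t[\theta])\ge\sqrt e-o_P(1)$. By (5)–(7), $t[\theta]=O_P(\sqrt{d_*})$, and $t[\theta/e]\le2d_*$ whp. Part (a) gives $q'(t[\theta])\to1$, which proves (b).

(c) Take $\vartheta=\theta$ and define
$$
\Delta=I-\log(n-1),\qquad \kappa=\frac{\sqrt v}{\phi(\Delta/\sqrt v)},\qquad S=T-\Delta-\log\kappa.
$$
Since $\Delta=O_P(\sqrt{d_*})$, statements in probability can be checked along deterministic sequences $x$ with $\Delta=O(\sqrt{d_*})$. Along these sequences, $v\asymp d_*$ and $\kappa\asymp\sqrt{d_*}$. By (5) and Lemma A.1,
$$
(n-1)\,d\mu=\kappa e^S\,d\nu,\qquad (n-1)\mu(S\le t)\to e^t.\tag{8}
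$$
In particular, $(n-1)\,d\mu/d\nu\le C\sqrt{d_*}$ on $B_x$. Let $\nu'$ be the tilted measure for $x'$. Taking the geometric mean of the two bounds gives
$$
(n-1)\mu(B_x\cap B_{x'})\le O_P(\sqrt{d_*})\int\sqrt{d\nu\,d\nu'}
=O_P(\sqrt{d_*})\exp\Big(-\frac18\sum_a\frac{p_a^2(\xi_a-\xi_a')^2}{1-p_a}\Big).
$$
The exponential is at most $e^{-d_*/5}$ whp. The left side is bounded by $M$, so its mean also tends to zero. ∎

**Lemma A.3 (Averaging over rows).** *Let $(x_i,y_i)$ be i.i.d. pairs whose marginals are Gaussian with $d_*\to\infty$; the case $y_i=x_i$ is allowed. Define $V_{ij}$ from the $y_i$ as $U_{ij}$ is defined from the $x_i$. Fix $M$, and let $g_i$ be a fixed bounded measurable function of the set*
$$
\{(U_{ij},V_{ij}):j\ne i,\ \min(U_{ij},V_{ij})\le M\}.
$$
*Then $\frac1n\sum_ig_i-\mathbb Eg_1\to0$.*

*Proof.* Let $\mu_{XY}$ be the joint law, and let $A_i=\{(x,y):x\in B_{x_i}\text{ or }y\in B_{y_i}\}$. Put $H_X(x)=\mathbb P(x\in B_{x_1})$, and define $H_Y$ likewise. Lemma A.2(c) says that $H_X^2$ and $H_Y^2$ have mean $o(1/n)$. Hence
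$$
\mathbb E\mu_{XY}(A_1\cap A_2)\le\int(H_X+H_Y)^2\,d\mu_{XY}=o(1/n).
$$
Whp, neither of the first two samples lies in the other's set $A_i$. Condition on these two samples. The remaining samples in $A_1\cup A_2$ are within total variation $O(1/n)$ of a Poisson process of intensity $n\mu_{XY}$ on that set, because their number is binomial with bounded mean.

The restrictions of this process to $A_1$ and $A_2$ are within total variation $2n\mu_{XY}(A_1\cap A_2)$ of independent ones. The law of the $i$-th restriction depends only on sample $i$. Therefore $\operatorname{Cov}(g_1,g_2)\to0$, and Chebyshev's inequality finishes the proof. ∎

**Lemma A.4 (Norm of the Zipf kernel).** *If $d_*\to\infty$ and $b>1/2$, the average squared rank-$r$ entry of $Z$ tends to $\omega_r(b)$, and $\|Z\|_F^2/n\to\Omega_b$.*

*Proof.* For $r\ge2$, the ratio $u_1/u_r$ has law $\operatorname{Beta}(1,r-1)$. Hence $\mathbb E(u_1/u_r)^{2b}=\omega_r$ exactly. We have $\omega_r=O(r^{-2b})$ and
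$$
(2b-1)\omega_r=(r+2b-1)\omega_r-(r+2b)\omega_{r+1},
$$
so $\sum_r\omega_r=2b/(2b-1)=\Omega_b-1$.

Apply Lemma A.3 to $(u_1/u_r)^{2b}\mathbf 1\{u_r\le M\}$ and let $M\to\infty$. This proves the first claim. The second follows because ranks above $s$ contribute at most $\sum_{r>s}\omega_r$ in mean. ∎

The next lemma locates the exponent $b_k$ in (3) from two conditions on $q$.

- **Up$(\beta)$:** $\displaystyle\max_{k\in\mathcal K}\frac1m\sum_{r\le k}e^{-\beta q(\log(r/2))}\to0$.
- **Low$(\beta)$:** for some fixed $\eta>0$, with probability $1-o(1/\bar m)$, every $k\in\mathcal K$ admits an integer $1\le J\le k$ with $Je^{-\beta q(\log2J)}\ge m^{1+\eta}$.

**Lemma A.5 (Location of the bandwidth).** *Assume H1 and H2.*

*(a) Suppose $q(t)=O_P(1)$ for each fixed $t$. Then Up$(\beta)$ implies $\max_kb_k<\beta$ whp, and Low$(\beta)$ implies $\min_kb_k>\beta$ whp.*

*(b) If $d_*\to\infty$ and Up$(\beta)$ holds for some $\beta>1/2$, then $\min_k\|K^{(k)}\|_F^2/n\ge\Omega_\beta-o_P(1)$.*

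*(c) Let $d_*\to\infty$ and $b\in(\frac12,1]$. If Low$(\beta)$ holds for all $\beta\in(\frac12,b)$ and Up$(\beta)$ holds for all $\beta>b$ close to $b$, then (2) holds.*

*Proof.* (a) The sum $\sum_{r\le k}e^{-\beta[q(t_r)-q(t_1)]}$ decreases in $\beta$ and equals $m$ at $\beta=b_k$. It is at most
$$
R+e^{\beta q(t_1)}\sum_{r\le k}e^{-\beta q(\log(r/2))},
$$
which is $o_P(m)$ under Up$(\beta)$. Under Low$(\beta)$, whp $J\ge m\ge R$ for all $k$. Then $u_J\le2J$, and the sum is at least $u_1^\beta m^{1+\eta}$. This exceeds $m$ for all $k$, whp.

(b) By part (a), equation (3) and Lemma A.2(a), for fixed $r$,
$$
\max_k\big((u_1/u_r)^{2\beta}-w_r^2\big)_+\to0.
$$
This variable is bounded, so it tends to zero in mean. Average over rows, sum over $r\le s$, apply Lemma A.4, and let $s\to\infty$.

(c) Part (a) gives $\max_k|b_k-b|\to0$. Hence $\max_k|w_r-(u_1/u_r)^b|\to0$ for each $r$. Fix $\beta\in(\frac12,b)$. When $s\ge R$ and $b_k\ge\beta$, inequality (4) bounds the sum of squares beyond rank $s$ by $CR^2s^{1-2\beta}$. The same bound holds for the Zipf weights. Therefore
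$$
\max_k\sum_r\big(w_r-(u_1/u_r)^b\big)^2\to0\quad\text{in probability}.\tag{9}
$$
We need (9) in mean, since a small fraction of rows could otherwise dominate the norm. We claim that, for large $n$ and on the event in Low$(\beta)$, every $k\in\mathcal K$ satisfies
$$
\sum_rw_r^2\le\mathcal E:=R+1+\max(1,u_1)^{2\beta}\sum_{r\ge2}u_r^{-2\beta}.\tag{10}
$$
If $R>m$, this follows from $\sum_rw_r^2\le m$. If $b_k\ge\beta$, it follows from (4).

In the remaining case, $R\le m\le J$ and $b_k<\beta$. Put $Q(z)=\sum_{r=2}^ke^{-zq(t_r)}$. Then
$$
Q(\beta)\ge(J-1)e^{-\beta q(\log2J)}\ge\tfrac12m^{1+\eta}\ge m.
$$
Since $\log Q$ is convex, $Q(2z)/Q(z)^2$ is nondecreasing for $z>0$. The weights of ranks $r\ge2$ sum to $m-1$, so
$$
\sum_{r\ge2}w_r^2=(m-1)^2\frac{Q(2b_k)}{Q(b_k)^2}\le m^2\frac{Q(2\beta)}{Q(\beta)^2}\le Q(2\beta)\le\sum_{r\ge2}u_r^{-2\beta}.
$$
This proves (10). The squared Zipf weights also sum to at most $\mathcal E$.

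Now $\mathcal E\le CR^3(1+u_2^{-2\beta})$. The variable $R$ has exponential tails, $\mathbb P(u_2\le u)\le u^2/2$, and $\beta<1$. By Hölder's inequality, $\mathcal E$ is bounded in $L^p$ for some $p>1$, so it is uniformly integrable. Outside the event in Low$(\beta)$, we use $\sum_rw_r^2\le\bar m$, which contributes $o(1)$ in mean.

Thus (9) holds in mean. The rows are identically distributed, which gives the first limit in (2). Lemma A.4 gives the other two. ∎

**Proof of Theorem 4.1.** Since $q(t)\ge t$, the sum in Up$(\beta)$ is at most $\sum_{r\le k}(r/2)^{-\beta}$. This is $o(m)$ for every $\beta>1-\gamma$. If $\gamma\ge1/2$, apply Lemma A.5(b) and let $\beta\downarrow1/2$ to obtain part (b).

For part (a), it remains to verify Low$(\beta)$ for $\beta<1-\gamma$. Choose $\delta$ with $\beta'=e^{3\delta}\beta<1-\gamma$. Take $J=k$ for a power rule, and $J=\lceil m^{2/(1-\beta')}\rceil$ for the logarithmic rule.

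For large $n$ we have $J\le k$, and H3 gives $\log2J=O(\log\bar m)=o(d_*)$. On the event of Lemma A.2(a),
$$
Je^{-\beta q(\log2J)}\ge\tfrac12J^{1-\beta'}\ge m^{1+\eta}
$$
for some fixed $\eta>0$. That event fails with probability at most $4e^{-c_\delta d_*}=o(1/\bar m)$. Lemma A.5(c) now applies. ∎

**Proof of Corollary 4.2.** By H3 and Proposition B.1(a), $D^2=o(n)$ uniformly in $k$. The first claim follows from (1), (2) and the Cauchy–Schwarz inequality. For the second, Cauchy–Schwarz bounds the contribution to $\langle K,L\rangle/n$ by $\sum_{r>s}\omega_r(1)+o_P(1)=2/(s+1)+o_P(1)$. The denominator of (1) is $(3+o_P(1))n$. ∎

**Proof of Corollary 5.1.** Exchangeability gives $\mathbb EK_{ij}=\mathbb EL_{ij}=m/(n-1)$ for $i\ne j$. Under independence, $\mathbb E\sum_{i\ne j}K_{ij}L_{ij}=nm^2/(n-1)$. Whenever $m^2=o(n)$, it follows that
$$
\operatorname{MKA}(K,L)=(1+o_P(1))\frac{n}{\|K\|_F\|L\|_F}.\tag{11}
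$$
Theorem 4.1 gives the limit. The lower bound under arbitrary dependence follows from $\langle K,L\rangle\ge n$. ∎

**Proof of Theorem 5.2.** Here $\log m\sim\log\log k$ and $m\le\log_2n$, so (11) holds.

We use the following bound twice. Put $g(t)=t-\beta q(t)$. Suppose that $g\le A$ up to a point $t_*\ge1$, and that $g'\le-1/8$ beyond it. Then
$$
\sum_{r\le k}e^{-\beta q(\log(r/2))}=\sum_{r\le k}\frac2r\,e^{g(\log(r/2))}\le Ct_*e^A.\tag{12}
$$

(a) Sufficiency is Corollary 5.1. For necessity, suppose $d_*\le C_0\log m$ along a subsequence. Choose $\beta\in(\frac34,1)$ with $2(1-\beta)C_0<1$.

By $q(t)\ge t$ and Lemma A.2(b), the bound (12) applies whp with $t_*=2d_*$ and $A=2(1-\beta)d_*$. Its right side is $o(m)$, so Up$(\beta)$ holds. Lemma A.5(b) and (11) give $\operatorname{MKA}\le1/\Omega_\beta+o_P(1)$, and $\Omega_\beta>3$.

(b) If $c=0$, then H3 holds by Proposition B.1(b), and Theorem 4.1 applies. Suppose $c>0$, and put $\ell=\log m$. Then $d=O(\ell)$ and $\ell=O(\log\log n)$. We have
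$$
\mathbb P(\|x\|>\ell)\le2^{d/2}e^{-\ell^2/4}=o(1/m).
$$
When $\|x\|\le\ell$, the Gaussian density is constant on $B(x,\ell^{-2})$ up to a factor $1+o(1)$. This ball has mass at least $e^{-O(\ell^2)}=n^{-o(1)}$, so $\varrho(\frac12\log n)\le\ell^{-2}$ for large $n$. For $s\le\ell^{-2}$, we have $F(s)=(1+o(1))C_xs^d$ and $F'(s)=(1+o(1))C_xd\,s^{d-1}$, with $C_x$ independent of $s$. Consequently, uniformly for $t\le\frac12\log n$,
$$
q'(t)=(1+o(1))e^{t/d},\qquad q(t)=(1+o(1))\,d\,(e^{t/d}-1).
$$
For $0<\beta<1$, define the decreasing function
$$
h(\beta)=\max_s\big[s-\beta(e^s-1)\big]=\beta-1-\log\beta.
$$
The bound (12) applies with $t_*=d\log(3/\beta)$ and $A=d(h(\beta)+o(1))$. Hence Up$(\beta)$ holds whenever $h(\beta)<c$.

If $h(\beta)>c$, take $J=\lfloor\beta^{-d}/2\rfloor$. Then $J=m^{O(1)}\le k$ for large $n$, and
$$
Je^{-\beta q(\log2J)}\ge e^{d(h(\beta)+o(1))}=m^{h(\beta)/c+o(1)}.
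$$
Hence Low$(\beta)$ holds.

For finite $c$ we have $d\to\infty$, so $d_*\to\infty$. If $c<h(\frac12)=\log2-\frac12$, apply Lemma A.5(c). If $h(\frac12)\le c<\infty$, apply Lemma A.5(b) and let $\beta\downarrow\frac12$.

If $c=\infty$, Lemma A.5(a) gives $b_k\to0$. By (3), $w_r\to1$ for every fixed $r$, and this convergence also holds in mean. Hence $\|K\|_F^2/n\to\infty$. In each case, (11) gives the limit of the score. ∎

**Proof of Theorem 5.3.** By Proposition B.1(c), the $y_i$ also satisfy H3. By Corollary 4.2, it suffices to show that
$$
\frac1n\sum_{i\ne j}Z^X_{ij}Z^Y_{ij}\to C_b(\tau).
$$

*Reduction to one row.* Keep only the terms of rank at most $s$ in both representations. By Cauchy–Schwarz, the mean error per row is at most $2(\Omega_b\sum_{r>s}\omega_r)^{1/2}$. The truncated row sum is bounded by $s$. It agrees with a statistic of the kind in Lemma A.3, except on an event whose probability tends to zero as $M\to\infty$, uniformly in $n$. It is therefore enough to find the limiting mean of the truncated sum in row 1, and then let $s\to\infty$.

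*Joint law of the two distances.* Condition on $x=x_1$ and $\zeta=\zeta_1$, and put $\chi=\varepsilon^2\theta$. Represent another sample as $(u,u+\varepsilon G')$, and tilt $u$ with $\vartheta=\theta$. Up to an additive constant, $\frac\theta2\|u+\varepsilon G'-y_1\|^2$ equals $S+W$. Here $S$ is as in (8), and, with $\zeta_a$ denoting the coordinates of $\zeta$,
$$
W=\sum_a\sqrt{\chi p_a}\,(G_aG_a'-c_aG_a'-\zeta_aG_a)+\chi\sum_a\big[\tfrac12(G_a'^2-1)-\zeta_aG_a'\big].
$$
Under the tilt,
$$
\operatorname{Var}W=\sum_a\Big[\chi p_a(1+\zeta_a^2)+\tfrac12\chi^2+(\sqrt{\chi p_a}\,c_a+\chi\zeta_a)^2\Big].
$$
Note that $\tau_n^2\ge(\chi+\chi^2)d_*$. The hypotheses of Lemma A.1(b) hold in probability for $W/\tau_n$, for three reasons:

- As a function of $(\xi,\zeta)$, $\operatorname{Var}W$ has mean $\tau_n^2$ and variance at most $C\sum_a(\chi p_a+\chi^2)^2\le C\tau_n^4/d_*$.
- The covariance $\operatorname{Cov}(T,W)=\sqrt\chi\sum_ap_a^{3/2}c_a\zeta_a$ has second moment at most $\tau_n^2$.
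- The quadratic part of $W$ has operator norm at most $\sqrt\chi+\chi\le2\tau_n/\sqrt{d_*}$.

We may thus work along deterministic sequences $(x,\zeta)$ that satisfy these hypotheses and (8). Undo the tilt using (8). By Lemma A.1 and dominated convergence of Fourier transforms,
$$
(n-1)\,\mathbb P(S\in dt,\ W/\tau_n\in dw)\ \Longrightarrow\ e^t\,dt\,\phi(w)\,dw\tag{13}
$$
as finite measures on $\{t\le A\}$, for each fixed $A$.

*The case $\tau=\infty$.* Fix $M$. The event $V_{1j}\le M$ has the form $S+W\le z_n$. Pass to a subsequence on which $z_n/\tau_n\to z\in[-\infty,\infty]$. With $\Phi$ the normal distribution function, (13) gives
$$
(n-1)\,\mathbb P(S\le A,\ V_{1j}\le M)\to e^A\Phi(z).
$$
The left side is at most $M$ for every $A$, so $\Phi(z)=0$. By (8), whp no $j$ has both $U_{1j}\le M$ and $V_{1j}\le M$. Since $M$ is arbitrary, the truncated row sum tends to zero.

*The case $\tau<\infty$.* We first show that close neighbors of $y_1$ do not come from large values of $S$. Diagonalization gives $\mathbb E_\nu e^{-2W}=O(1)$, because $W$ is centered, its variance is bounded, and its quadratic part has norm $o(1)$.

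Given $G'$, reweighting by $e^{-2W}$ only shifts the mean of $G$. By Lemma A.1(a), $S$ still has density at most $d_*^{-1/2}$ after this reweighting. Hence
$$
(n-1)\,\mathbb P(S>A,\ S+W\le t)\le\kappa e^{2t}\,\mathbb E_\nu[e^{-S-2W};S>A]\le Ce^{2t-A}.
$$
Together with (13), this gives $(n-1)\mathbb P(S+W\le t)\to e^{t+\tau^2/2}$. Thus, locally uniformly,
$$
\log U_{1j}=S_j+o(1),\qquad \log V_{1j}=S_j+W_j+\tau^2/2+o(1).
$$
The samples $j\ne1$ are independent. So the points $(U_{1j},V_{1j})$ with either coordinate at most $M$ converge in law to the corresponding points of the Poisson process $(\Gamma_r,\Gamma_r\Xi_r)$, where the $\Xi_r$ are independent copies of $\Xi$. Both coordinates of this process have unit rate, so the truncation bound above applies to it as well.

*Evaluation of the limit.* Let $U_*,V_*$ be the coordinatewise minima of the limiting process. Then $\mathbb P(U_*>u,V_*>v)=e^{-\Lambda(u,v)}$.

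The Mecke formula computes the mean of a sum over Poisson points by adding one point to the process and integrating against the intensity (Last and Penrose, 2017, Theorem 4.1). The mean row sum is therefore
$$
\int_0^\infty\mathbb E\Big[\min\Big(1,\frac{U_*}{u}\Big)^b\min\Big(1,\frac{V_*}{u\Xi}\Big)^b\Big]du
=b^2\int_0^1\!\!\int_0^1(st)^{b-1}\,\mathbb E\!\int_0^\infty e^{-u\Lambda(s,t\Xi)}\,du\,ds\,dt=C_b(\tau).
$$
At $\tau=0$ the two limiting weight sequences coincide, so $C_b(0)=\Omega_b-1$. For $0<\tau<\infty$ they are positive, have the same mean squared norm, and differ with positive probability. Hence $0<C_b(\tau)<\Omega_b-1$. ∎

## B Discussion on the Assumption H3

**Proposition B.1 (Effective dimension).**

*(a) For every $\Sigma$, $d_*\le\min(d,\frac43\log n)$.*

*(b) If $\lambda_a=a^{-\alpha}$ for a fixed $\alpha\ge0$, then $d_*\ge c_\alpha\min(d,\log n)$ for some $c_\alpha>0$.*

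*(c) Replacing $\Sigma$ by $\Sigma+\varepsilon^2I$ does not decrease $d_*$.*

*Proof.* Part (a) follows from $p_a<1$ and $\psi(p)\ge\frac34p^2$.

For (b), let $J$ be the number of indices with $\theta\lambda_a\ge1$. Then $d_*\ge J/4$, which settles the case $J=d$. Otherwise $\theta<(J+1)^\alpha$. We have $\psi(p)\le p^2$ for $p\le\frac12$, and $\psi(p)\le-\frac12\log(1-p)$ for all $p$. Using $(J+1)^J/J!\le e^J$, we get
$$
\log n\le d_*+\frac12\sum_{a\le J}\log\Big(2\Big(\frac{J+1}{a}\Big)^\alpha\Big)\le d_*+\frac J2(\log2+\alpha)\le C_\alpha d_*.
$$

For (c), mark the new quantities with primes. The ratio $\theta'(\lambda_a+\varepsilon^2)/(\theta\lambda_a)$ is nondecreasing in $a$. So $p_a'-p_a$ changes sign at most once, from negative to positive. The nonincreasing sequences $\psi(p_a)$ and $\psi(p_a')$ both sum to $\log n$, and hence the first majorizes the second.

Finally, $p^2$ is a concave function of $\psi(p)$, since $d(p^2)/d\psi=4(1-p)/(3-2p)$ is decreasing. Karamata's inequality gives $\sum_ap_a'^2\ge\sum_ap_a^2$. ∎
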